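# On the Breakdown of the Gibbs Form for a Small System with Random $p$-Body Coupling to a Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a finite quantum system $S$ in canonical equilibrium, at fixed temperature, with a reservoir of $J$ independent parts, in the limit where each part has infinitely many levels. The coupling is $\lambda\Sigma\otimes W$, where $W$ is a normalized sum of GUE matrices, each acting on $p$ of the parts. For $p=J$ this is the model of Lebowitz and Pastur, who obtained the Gibbs state of $S$ for every fixed $\lambda$. We show that the largest possible deviation from the Gibbs state is of order $\min(1,\lambda^2/p)$, uniformly in $J$.

We then find the state which replaces it as $p\to\infty$. For $\lambda\asymp\sqrt p$ the Hamiltonian of $S$ is shifted by a multiple of $\Sigma^2$. For $\lambda\gg\sqrt p$ the state is determined by one coherence factor $r$, equal to $1$ for $\lambda\ll p$ and to $0$ for $\lambda\gg p$. For $\lambda\sim gp$ we express $r$ through a Jacobi matrix. If $p=o(J)$ and $p^2/J$ has a limit in $[0,\infty]$, then $r$ is analytic in $g$. If $p/J$ has a positive limit, and either the parts have a bounded density-of-states support or $p=J$, we find $r$ for all but countably many $g$, and it jumps to zero at a critical coupling. For $p=J$ and a Gaussian density of states, the jump is from $4/5$ to $0$ at every temperature.

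## 1 Introduction

A small system $S$ in equilibrium with a reservoir $R$ at inverse temperature $\beta$ has the state
$$\rho_S=\mathrm{Tr}_R\,e^{-\beta H}\big/\mathrm{Tr}\,e^{-\beta H},\tag{1.1}$$
where $H$ is the total Hamiltonian. In applications this is often replaced by
$$\rho_S^{(c)}=e^{-\beta H_S}\big/\mathrm{Tr}\,e^{-\beta H_S}.\tag{1.2}$$
The interaction energy of a small system need not be small, so the replacement requires a reason (see the review [1]).

Lebowitz and Pastur [2], extending their work [3], found one. They coupled $S$ through a large GUE matrix to a reservoir made of $J$ independent parts. As $J\to\infty$ they obtained (1.2) for every fixed strength of the coupling.

Their interaction has two distinct features: it is random, and it acts on all the parts at once. We ask which of these produces the Gibbs form, how strong the coupling may be, and what happens when it is stronger. To separate the two features, we let each term of the interaction act on only $p$ of the parts.

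It turns out that randomness alone does not suffice, and that $p$ sets the scale. The Gibbs form holds for all systems precisely when the coupling $\lambda$ is much smaller than $\sqrt p$. Beyond this threshold the reservoir first selects the largest eigenvalue of $\Sigma^2$, where $\Sigma$ is the system's factor in the interaction. It resolves the sign of $\Sigma$ only at a second scale, $\lambda\asymp p$. This second change is smooth for $p\ll J$. In the model of [2] it is discontinuous.

For harmonic reservoirs, Cresser and Anders [4] found the weak and ultrastrong coupling limits of (1.1). Kumar and Ghosh [5] extended the latter to a class of anharmonic reservoirs. Recent work treats couplings that commute with $H_S$ [6], and the passage of a single spin between the two limits [7]. Our state for $\lambda\gg p$ is the projected Gibbs state of [4], restricted to the extreme eigenvalues of $\Sigma$. Our coherence factor for $p\ll\sqrt J$ has the familiar Franck–Condon form [8]. As far as we know, the two thresholds, the factors for larger $p$ and the discontinuity are new.

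Several of our tools come from elsewhere. Sums of GUE matrices acting on tensor factors, and their diagrams, appear in [9, 10]. The counting of chord diagrams by a $q$-deformed oscillator is taken from [11, 12]. The expression $x+g^2/x$ below is the outlier of a rank one deformation of the GUE [13]. Related first order transitions of the bulk free energy occur in the quantum random energy model [14] and, by a path integral argument, in a deformed SYK model [15]. Our problem differs in that $\rho_S$ depends on terms of order one in a diverging free energy.

Section 2 defines the model and Section 3 states the results. They are proved in Sections 4–6, with two auxiliary arguments in the Appendix.

## 2 Model

Each part of the reservoir has the space $\mathbb C^m$ and a hermitian Hamiltonian $h_m$. We assume that for every $s\ge0$
$$\psi_m(s):=m^{-1}\mathrm{Tr}\,e^{-sh_m}\ \xrightarrow[m\to\infty]{}\ \psi(s):=\int e^{-s\varepsilon}\mu(d\varepsilon)<\infty,\tag{2.1}$$
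where $\mu$ is a probability measure with mean zero and finite positive variance. The reservoir has dimension $N=m^J$, and $H_R$ is the sum of the $J$ copies of $h_m$. Its limiting density of states is $\mu^{*J}$, as in [2].

Fix $1\le p\le J$. For each $p$-element set $A\subset\{1,\dots,J\}$, let $W_A$ be an independent GUE matrix acting on the parts in $A$, with entries of variance $m^{-p}$. Put
$$W=\binom Jp^{-1/2}\sum_{|A|=p}W_A,\qquad H=H_S\otimes\mathbf 1+\mathbf 1\otimes H_R+\lambda\,\Sigma\otimes W.\tag{2.2}$$
Here $H_S$ and $\Sigma$ are hermitian $n\times n$ matrices, $\|\Sigma\|=1$ and $\lambda\ge0$. For $p=J$, $W$ is a single $N\times N$ GUE matrix. We denote the state (1.1) by $\rho_S^{(m)}$. As in [2], the matrix size $m$ tends to infinity before $J$ does.

The inverse temperature $\beta>0$ is fixed. We write
$$L=\log\psi,\qquad u=L'(\beta),\qquad I(x)=\sup_{s\ge0}\,(sx-L(s)).\tag{2.3}$$
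Thus $u>0$ is the energy needed to heat one part to infinite temperature. We have $L(0)=L'(0)=0$, and $L''$ lies between two positive constants on $[0,\beta]$. The function $I$ is positive for $x>0$ and grows superlinearly.

## 3 Results

The first result holds for all values of the parameters.

**I.** *With probability 1, $\rho_S^{(m)}$ converges as $m\to\infty$ to a non-random state $\rho_S$. There are constants $c,C>0$, depending only on $\beta$ and $\mu$, such that for all $J,p,\lambda,n,H_S,\Sigma$*
$$\|\rho_S-\rho_S^{(c)}\|_1\le C\lambda^2/p.\tag{3.1}$$
*For $n=2$, $H_S=0$ and $\Sigma=\mathrm{diag}(1,0)$, the left side is at least $c\min(1,\lambda^2/p)$.*

From now on $H_S$ and $\Sigma$ are fixed, while $p$ and $\lambda$ depend on $J$. Let $P_\pm$ be the projections onto $\ker(\Sigma\mp1)$, one of which may vanish. For real $r$ define
$$\mathcal C_r(B)=P_+BP_++P_-BP_-+r\,(P_+BP_-+P_-BP_+),\qquad
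\rho^{[r]}=\frac{\mathcal C_r\big(e^{-\beta\mathcal C_r(H_S)}\big)}{\mathrm{Tr}\,\mathcal C_r\big(e^{-\beta\mathcal C_r(H_S)}\big)}.\tag{3.2}$$

**II.** *Let $p\to\infty$.*

(i) *If $\lambda^2/p\to\kappa<\infty$, then $\rho_S$ converges to the Gibbs state of $H_S-(\kappa/u)\Sigma^2$.*

(ii) *If $\lambda^2/p\to\infty$ and $\lambda/p\to0$, then $\rho_S\to\rho^{[1]}$.*

(iii) *If $\lambda/p\to\infty$, then $\rho_S\to\rho^{[0]}$.*

The scale $\lambda\asymp p$ remains. On $\ell^2(\{0,1,\dots\})$, with $[k]=1+q+\dots+q^{k-1}$ and $0\le q\le1$, define
$$\mathsf D|k\rangle=k|k\rangle,\qquad \mathsf X_q|k\rangle=\sqrt{[k+1]}\,|k+1\rangle+\sqrt{[k]}\,|k-1\rangle .$$
We use the convention $0^0=1$. If the top of the spectrum of an operator is a simple eigenvalue with unit eigenvector $\phi$, we call $\langle\phi|(-1)^{\mathsf D}|\phi\rangle$ its *top parity*.

**III.** *Let $p\to\infty$, $\lambda/p\to g\in(0,\infty)$ and $p/J\to\alpha$.*

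(i) *Suppose that $\alpha=0$ and $e^{-p^2/J}\to q$. Then $\rho_S\to\rho^{[r]}$, where $r$ is the top parity of $g\mathsf X_q-u\mathsf D$. This number is real analytic in $g$. For $q=1$ it equals $e^{-2g^2/u^2}$.*

(ii) *Suppose that $\alpha>0$, and that either $\mu$ has compact support or $p=J$. For $x\ge0$ put*
$$M_x=x(1-\alpha)^{\mathsf D}+\alpha g\,\mathsf X_0,\qquad \Lambda(x)=\sup\mathrm{spec}\,M_x,\qquad \Phi(x)=\beta\Lambda(x)-I(x).\tag{3.3}$$
*There is $g_c\in(0,\infty)$ with the following properties.*

- *If $g>g_c$, then $\rho_S\to\rho^{[0]}$.*
- *For all but countably many $g<g_c$, the function $\Phi$ has a unique maximizer $x_*$. For these $g$ we have $\rho_S\to\rho^{[r]}$, where $r>0$ is the top parity of $M_{x_*}$.*
- *This $r$ stays bounded away from zero as $g\uparrow g_c$.*

**Remark 1.** The state $\rho^{[r]}$ has a nonzero block $P_+\rho^{[r]}P_-$ exactly when $r\ne0$ and $P_+H_SP_-\neq0$. Hence the limiting state jumps at $g_c$ whenever $P_+H_SP_-\ne0$. For the qubit $H_S=-\sigma_x$, $\Sigma=\sigma_z$, the mean of $\sigma_x$ in $\rho^{[r]}$ is $r\tanh\beta r$. This qubit keeps its Gibbs state throughout the range $\lambda\ll p$.

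**Remark 2.** In the model of [2], that is $p=J$, we have $\Lambda(x)=2g$ for $x\le g$. For $x>g$ we have $\Lambda(x)=x+g^2/x$, with eigenvector $\big((g/x)^k\big)_{k\ge0}$. Therefore
$$g_c=\max_{x\ge0}\Big(x-\sqrt{xI(x)/\beta}\Big),\qquad r=\frac{x_*^2-g^2}{x_*^2+g^2}\quad(g<g_c).\tag{3.4}$$
If $\mu$ is Gaussian with variance $v$, then $I(x)=x^2/2v$ and $g_c=8\beta v/27$. For every $g<g_c$, the point $x_*$ is the largest root of $x^3=\beta v(x^2-g^2)$. It tends to $3g_c$ as $g\uparrow g_c$, so $r$ jumps from $4/5$ to $0$.

**Remark 3.** We do not treat the point $g=g_c$ itself, the microcanonical ensemble, or parts of fixed dimension $m$.

## 4 Selfaveraging and the Gibbs Threshold

### Chord diagrams

Regard $[0,\beta)$ as a circle. A *chord* $\nu$ is a pair of points together with a *label* $A_\nu$, which is a $p$-element set of parts. We specify the pair by its shorter open arc $\Gamma_\nu=(s_\nu,s_\nu+l_\nu)$, with $l_\nu<\beta/2$.

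A *diagram* $\omega$ consists of $k\ge0$ chords, with endpoints $t_1<\dots<t_{2k}$. On diagrams with $k$ chords, $d\omega$ denotes $\frac{\lambda^{2k}}{k!}\prod_\nu ds_\nu\,dl_\nu$ combined with the uniform average over labels. Its total mass, summed over $k$, is $e^{\beta^2\lambda^2/2}$.

A diagram is *admissible* if crossing chords have disjoint labels. In that case the chords whose labels contain $j$ cut the disc into regions. The traces of these regions on the circle are the *faces* of part $j$. Put
$$w(\omega)=\prod_{j=1}^J\Big(\frac1{\psi(\beta)}\prod_{F\text{ face of }j}\psi(|F|)\Big)\tag{4.1}$$
for admissible $\omega$, and $w=0$ otherwise. Let $\mathcal Z=\int w\,d\omega$, and let $\mathcal Z_k$ be the contribution of diagrams with $k$ chords, so that $\mathcal Z_0=1$. We write $\mathbf P$ and $\mathbf E$ for the rotation invariant probability $w\,d\omega/\mathcal Z$ and its expectation.

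Expand $e^{-\beta H}$ in its Dyson series in $\lambda$ and apply Wick's rule. The covariance of $W_A$ is a product over $j\in A$, so the normalized trace of each diagram factorizes over the parts. Suppose that $k_j$ labels contain $j$ and produce index loops $F_1,\dots,F_f$. The factor of part $j$ is then $m^{f-k_j-1}\prod_i\psi_m(|F_i|)$. Here $f\le k_j+1$, with equality exactly when these chords do not cross, and in that case the loops are the faces. By Hölder's inequality the factor is at most $\psi_m(\beta)$. Dominated convergence gives
$$\lim_{m\to\infty}\mathbb E_W\,N^{-1}\mathrm{Tr}_R\,e^{-\beta H}=\psi(\beta)^J\mathcal Z\;\mathbf E\,\Pi,\tag{4.2}$$
where
$$\Pi=e^{-t_1H_S}\,\Sigma\, e^{-(t_2-t_1)H_S}\,\Sigma\cdots\Sigma\, e^{-(\beta-t_{2k})H_S}.$$

By the Schwarz inequality, $\log\mathrm{Tr}\,e^{-\beta H}$ is a Lipschitz function of the underlying standard Gaussian variables, with constant $\beta\lambda m^{-p/2}$. Gaussian concentration and the Borel–Cantelli lemma show that
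$$\log\mathrm{Tr}\,e^{-\beta H}-\log\mathbb E_W\mathrm{Tr}\,e^{-\beta H}\to0$$
with probability 1. This holds simultaneously for all $H_S$, since both terms are $\beta$-Lipschitz in $H_S$. Both terms are also convex in $H_S$, and gradients of convex functions converge wherever the limit is differentiable. Hence, with probability 1,
$$\rho_S^{(m)}\to\rho_S=\frac{\mathbf E\,\Pi}{\mathrm{Tr}\,\mathbf E\,\Pi}=-\beta^{-1}\nabla_{H_S}\log\mathrm{Tr}\,\mathbf E\,\Pi,\tag{4.3}$$
and $\log\mathrm{Tr}\,\mathbf E\,\Pi$ is convex in $H_S$.

### Estimates of the weights

Adding a chord with arc $\Gamma$ and label $A$ to an admissible diagram multiplies $w$ by $\prod_{j\in A}\chi_j$. Here $\chi_j=0$ if the new chord crosses one whose label contains $j$. Otherwise it splits a face of $j$ into a length $a$ inside $\Gamma$ and a length $a'$ outside, and
$$e^{-ua}\le\chi_j=\frac{\psi(a)\psi(a')}{\psi(a+a')}\le e^{-caa'}\le1.\tag{4.4}$$
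In particular, the expected number of tuples of distinct chords with a given property is at most the same expectation for the Poisson process of intensity $\lambda^2ds\,dl$ with uniform labels. We call this the *Poisson bound*.

Given $k$ chords, add one whose arc contains no endpoint and has length at most $s=\beta/(2k+2p)$. Such arcs have measure at least $\int_0^s(\beta-2kl)\,dl\ge\beta s/2$. By (4.4), the weight is multiplied by at least $e^{-u\beta/2}$. Thus
$$(k+1)\mathcal Z_{k+1}\ge\frac{c\lambda^2}{k+p}\,\mathcal Z_k,\qquad \log\mathcal Z\ge c\min(\lambda,\lambda^2/p)-1.\tag{4.5}$$
The second bound follows by iterating the first up to the integer part of a small multiple of $\min(\lambda,\lambda^2/p)$.

We turn to upper bounds. In an admissible diagram, arcs whose labels contain $j$ are nested or disjoint. Let $T_j$ be the length of their union. Let $U(t)$ be the number of parts in the union of the labels of the arcs covering $t$, so that $\int U=\sum_jT_j$.

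Part $j$ has one *outer* face, of length $\beta-T_j$. Its other faces have lengths below $\beta/2$ and total length $T_j$. Since $L(s)/s$ increases,
$$w\le e^{-b\int U},\qquad b=\big(L(\beta)-2L(\beta/2)\big)/\beta>0.\tag{4.6}$$
The main estimate, proved in Appendix (i), is that for every $a>0$
$$\int_{\text{admissible, }k\text{ chords}}e^{-a\int U}d\omega\le\frac1{k!}\Big(\frac{\beta\lambda^2}{ap}\Big)^k.\tag{4.7}$$
Take $a=b$. Then take $a=b/2$ and apply Jensen's inequality to $\mathbf E\,e^{(b/2)\int U}$. We obtain
$$\mathcal Z_k\le\frac{(C\lambda^2/p)^k}{k!},\qquad \mathbf E\,U(t)\le C\lambda^2/p.\tag{4.8}$$

### Proof of I

Hölder's inequality for matrices gives $\|\Pi\|_1\le\mathrm{Tr}\,e^{-\beta H_S}$. The empty diagram contributes $e^{-\beta H_S}$, so
$$\|\mathcal Z\,\mathbf E\,\Pi-e^{-\beta H_S}\|_1\le(\mathcal Z-1)\,\mathrm{Tr}\,e^{-\beta H_S}.$$
After normalization, $\|\rho_S-\rho_S^{(c)}\|_1\le\min(2,2(\mathcal Z-1))$. Now (4.8) gives (3.1).

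In the stated example $\mathcal Z\,\mathbf E\,\Pi=\mathrm{diag}(\mathcal Z,1)$. The distance is $(\mathcal Z-1)/(\mathcal Z+1)$, and $\mathcal Z\ge1+c\lambda^2/p$ by (4.5). ∎

## 5 The State Beyond the Threshold

### Proof of II(i)

By (4.8) we may pass to the limit separately for each $k$. Put $l_\nu=\hat l_\nu/p$. By (4.6), $w\le e^{-b\max_\nu\hat l_\nu}$, which permits dominated convergence.

For fixed $\hat l_\nu$ and distinct $s_\nu$, the arcs are disjoint once $p$ is large. Then $\sum_jT_j=\sum_\nu\hat l_\nu$ and $T_j=O(1/p)$. Uniformly in the labels,
$$\log w=\sum_j\big(L(\beta-T_j)-L(\beta)\big)+p\sum_\nu L(l_\nu)=-u\sum_\nu\hat l_\nu+O(1/p).$$
Each chord therefore becomes an insertion of $(\kappa/u)\Sigma^2$ at the time $s_\nu$. The sum over $k$ is the Dyson series of $\exp\{-\beta(H_S-\kappa\Sigma^2/u)\}$. ∎

### A criterion for the limit $\rho^{[r]}$

Let $\xi(t)$ be $-1$ raised to the number of arcs covering $t$. It changes sign at every endpoint. We claim that $\rho_S\to\rho^{[r]}$ whenever $\lambda^2/p\to\infty$ and, for every even $i$,
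$$\mathbf E\,\xi(\tau_1)\cdots\xi(\tau_i)\to r^i\quad\text{weakly-}*\text{ in }L^\infty([0,\beta]^i).\tag{5.1}$$
Testing on boxes shows that (5.1) holds if, with a sign depending only on $\omega$,
$$\pm\int_0^\tau\xi(t)\,dt\to r\tau\quad\text{in probability},\qquad0<\tau<\beta.\tag{5.2}$$

To prove the claim, consider a step function $\sigma(t)$ equal to $\sigma_a\in[-1,1]$ on an arc of length $\beta\vartheta_a$. The expansion leading to (4.2) identifies $\psi(\beta)^J\mathcal Z\,\mathbf E\prod_i\sigma(t_i)$ with the limit of
$$\mathbb E_WN^{-1}\mathrm{Tr}\prod_ae^{-\beta\vartheta_a(H_R+\lambda\sigma_aW)}.$$
Hölder's inequality, for the trace and then for $\mathbb E_W$, yields
$$\Big|\mathbf E\prod_{i=1}^{2k}\sigma(t_i)\Big|\le\prod_a\big(\mathbf E\,\sigma_a^{2k}\big)^{\vartheta_a}.\tag{5.3}$$

Now expand in $H_S$, and let $P_\sigma$ denote the spectral projections of $\Sigma$:
$$\mathrm{Tr}\,\mathbf E\,\Pi=\mathbf E\,\mathrm{Tr}\,\Sigma^{2k}+\sum_{l\ge1}(-1)^l\!\!\int\limits_{\tau_1<\dots<\tau_l}\sum_{\sigma_1,\dots,\sigma_l}\mathrm{Tr}(H_SP_{\sigma_1}\cdots H_SP_{\sigma_l})\;\mathbf E\prod_i\sigma(t_i)\,d\tau .$$
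Here $\sigma(t)=\sigma_a$ between $\tau_a$ and $\tau_{a+1}$, cyclically. The series converges uniformly in $J,p,\lambda$.

By (4.5), $\mathcal Z_k/\mathcal Z_{k+1}\to0$ for each fixed $k$. Hence the number of chords tends to infinity in probability. By (5.3), only the terms with all $\sigma_a=\pm1$ survive. For these, $\prod_i\sigma(t_i)$ equals the product of $\xi(\tau_a)$ over the sign changes of $\sigma$, whose number is even. By (5.1), each sign change contributes a factor $r$ in the limit. Therefore
$$\mathrm{Tr}\,\mathbf E\,\Pi\to\mathrm{Tr}\big[(P_++P_-)e^{-\beta\mathcal C_r(H_S)}\big].$$
This holds for every $H_S$. By convexity we may differentiate the logarithms, and (4.3) gives $\rho_S\to\rho^{[r]}$.

### Proof of II(ii)

By (4.8), $\mathbf P(\xi(t)\ne1)\le\mathbf E\,U(t)/p\le C\lambda^2/p^2\to0$. Thus (5.1) holds with $r=1$. ∎

### Proof of II(iii)

Apply (5.3) with $\sigma=0$ on an arc of length $s$ and $\sigma=1$ elsewhere. By (4.5), this arc contains no endpoint with probability at most $\mathcal Z^{-s/\beta}\le Ce^{-c\lambda s}$.

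The even endpoints $t_2,t_4,\dots$ divide $[0,\beta]$ into cells, of lengths $\Delta_i$. Each cell has at most one endpoint in its interior. Let $\Delta(t)$ be the length of the cell containing $t$. The last bound and $\lambda/p\to\infty$ show that $p\Delta(t)\to0$ in probability for each $t\in(0,\beta)$.

Choose the sign of $\xi$ so that it starts at $+1$. Its integral over the $i$th cell, for $i\le k$, is $Y_i=2t_{2i-1}-t_{2i-2}-t_{2i}$, where $t_0=0$. Condition on the pairing, the labels and all endpoints except $t_{2i-1}$. Moving $t_{2i-1}$ transfers length between two faces in each of $p$ parts, so $|\partial\log w/\partial t_{2i-1}|\le up$. The conditional mean of $Y_i$ would vanish for a uniform density. It is therefore at most $\Delta_i\min(1,Cp\Delta_i)$ in absolute value.

Sum over the cells with $i\le k$ contained in $[0,\tau]$. This set of cells is determined by the even endpoints, so
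$$\mathbf E\Big(\sum_iY_i\Big)^2\le\mathbf E\int_0^\beta\big(\Delta(t)+\beta\min(1,Cp\Delta(t))\big)\,dt\to0.$$
The rest of $[0,\tau]$ has length at most $\Delta(\tau)$. This proves (5.2) with $r=0$. ∎

## 6 Crossover and Transition

We use the transfer matrix of [11, 12]. Consider unlabelled diagrams on an interval, with weight $\lambda^2$ per chord and $q$ per crossing. Let $d(t)$ be the number of chords above $t$, and let $\mathrm{cr}(\omega)$ be the number of crossings. Reading from left to right, the ways of closing one of $k$ open chords have total weight $[k]$. Hence, for a potential $V_t$,
$$\int q^{\mathrm{cr}(\omega)}e^{\int V_t(d(t))dt}d\omega=\big\langle0\big|\,\mathcal T\!\exp\!\int\big(V_t(\mathsf D)+\lambda\mathsf X_q\big)dt\,\big|0\big\rangle,\tag{6.1}$$
where $\mathcal T$ denotes time ordering. The right side is at most $\exp\int\sup\mathrm{spec}\,(V_t(\mathsf D)+\lambda\mathsf X_q)\,dt$.

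### Proof of III(i)

Put $K=g\mathsf X_q-u\mathsf D$. Since $\mathsf X_q$ is infinitesimally bounded relative to $\mathsf D$, the operator $K$ is bounded above and has compact resolvent. Its off-diagonal entries are positive, so its top eigenvalue is simple and has a positive eigenvector. Analytic perturbation theory gives the analyticity of $r$. For $q=1$ the eigenvector is the coherent state of amplitude $g/u$, whose parity is $e^{-2g^2/u^2}$.

Fix distinct points $\tau_1,\dots,\tau_i$ of the circle. We prove (5.1) pointwise.

*Step 1: few parts are covered.* Let $\epsilon=(p/J)^{1/2}$. Let $\mathcal G$ be the event that $\int_\Gamma U\le\epsilon J|\Gamma|$ for every closed arc $\Gamma$ containing some $\tau_a$, including the whole circle. The Hardy–Littlewood weak type inequality, rotation invariance and (4.8) give $\mathbf P(\mathcal G^c)=O(p/\epsilon J)=O(\epsilon)$. Deleting chords preserves $\mathcal G$.

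*Step 2: there are uncovered points near each $\tau_a$.* Fix integers $z_0<z_1$. To an admissible diagram in $\mathcal G$, add an arc $\Gamma$ of length $l$ which comes within $z_1/p$ of some $\tau_a$. Let $T_j(\Gamma)$ be the length of $\Gamma$ already covered by arcs whose labels contain $j$. Then
$$1-\chi_j\ge c\,\big(l-T_j(\Gamma)\big)\big(\beta/2-T_j\big).$$
This is clear if $\chi_j=0$, or if $\Gamma$ lies inside one of those arcs. Otherwise $\Gamma$ splits the outer face, with $a=l-T_j(\Gamma)$ and $a'\ge\beta/2-T_j$, and (4.4) applies.

On $\mathcal G$, the averages over $j$ of $T_j(\Gamma)$ and $T_j$ are at most $\epsilon(l+z_1/p)$ and $\epsilon\beta$. Maclaurin's inequality now bounds the average of $\prod_{j\in A}\chi_j$ over the new label by
$$\Big(J^{-1}\sum_j\chi_j\Big)^p\le2e^{-c_1pl}$$
for large $J$. The constant $c_1>0$ does not depend on $z_0,z_1$.

We use the following case of the comparison theorem of Georgii and Küneth [16]. If adding a point $x$ multiplies the density of a finite point process by at most $f(x)$, where $f$ is integrable, then the process can be realized as a subset of the Poisson process of intensity $f$. Apply this to the unlabelled arcs under $\mathbf P(\cdot\,|\,\mathcal G)$. Measured in units of $1/p$, the arcs near $\tau_a$ are contained in a Poisson process of intervals with intensity $3g^2e^{-c_1l}ds\,dl$.

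The number of these intervals covering a point is a stationary $M/M/\infty$ queue. It is almost surely empty at arbitrarily large positive and negative integer times. Hence, for each $a$, there are integers $z_a,z_a'\in[z_0,z_1]$ such that $\tau_a-z_a/p$ and $\tau_a+z_a'/p$ are uncovered. The probability of failure tends to zero when $J\to\infty$ and then $z_1\to\infty$.

*Step 3: the conditional law.* Take the largest such integers, and call the intervals $(\tau_a-z_a/p,\tau_a+z'_a/p)$ windows. Split the diagram into $\omega^{\rm in}$, the chords inside the windows, and $\omega^{\rm out}$. The event that the windows take given values depends only on the chords not contained in them. Thus, given the windows and $\omega^{\rm out}$, the law of $\omega^{\rm in}$ has density proportional to
$$w(\omega^{\rm out}\cup\omega^{\rm in})/w(\omega^{\rm out})\le1$$
with respect to $d\omega^{\rm in}$. The total mass of $d\omega^{\rm in}$ is bounded.

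We may assume $\omega^{\rm out}\in\mathcal G$. Fix the rescaled inner arcs, of lengths $\hat l_\nu=pl_\nu$, and choose their labels at random. If these labels are admissible, the logarithm of the ratio is
$$-u\sum_jT_j^{\rm in}+O\Big(\sum_jT_j^{\rm in}\big(T_j^{\rm out}+T_j^{\rm in}\big)\Big).$$
Each $T_j^{\rm in}$ is $O(1/p)$ and has mean $O(1/J)$. So the error has mean $O(\epsilon+1/p)$. Two labels have mean overlap $p^2/J=o(p)$, so $\sum_jT_j^{\rm in}\to\sum_\nu\hat l_\nu$ in probability.

Choose the labels one at a time. A chord crossing $f\ge1$ earlier ones must avoid a set of $fp(1+o(1))$ parts. The probability of this is $\exp\{-(1+o(1))fp^2/J\}\to q^f$. The label average of the ratio therefore converges to
$$q^{\mathrm{cr}(\omega^{\rm in})}e^{-u\sum_\nu\hat l_\nu},$$
uniformly in $\omega^{\rm out}\in\mathcal G$.

By dominated convergence and (6.1), the conditional mean of $\prod_a\xi(\tau_a)$ tends to
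$$\prod_a\frac{\langle0|e^{z_aK}(-1)^{\mathsf D}e^{z_a'K}|0\rangle}{\langle0|e^{(z_a+z'_a)K}|0\rangle}.$$
As $z_0\to\infty$, each factor tends to $r$, uniformly in $z_a,z_a'\ge z_0$. This proves (5.1). ∎

### Proof of III(ii)

Put $\theta=1-\alpha$ and $\gamma=\alpha g=\lim\lambda/J$. The statements about the variational problem are proved in Appendix (ii). They leave two cases, in both of which $\Phi$ has a unique maximizer $x_*$:

- For $g>g_c$, we have $x_*=0$, and we set $r=0$.
- For the non-exceptional $g<g_c$, we have $x_*>0$, and $\Lambda(x_*)>2\gamma$ is a simple isolated eigenvalue. Moreover $\Lambda(y)<\Lambda(x_*)$ for $y<x_*$.

We prove (5.2).

*Step 1: trees with energies.* Two random labels are disjoint with probability at most $(1-p/J)^p$, which is exponentially small. By the Poisson bound, with probability tending to 1 no chords cross, and all endpoints are at least $J^{-5}$ apart.

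The regions of a noncrossing diagram are the vertices of a tree whose edges are the chords. Give each face of each part an independent energy with law $\mu$. Every vertex $v$ then carries one energy $\varepsilon_j(v)$ for each part. Put $x_v=-J^{-1}\sum_j\varepsilon_j(v)$, and let $x(t)$ be the value at the vertex adjacent to time $t$.

Let $\mathbf Q$ be the measure on noncrossing diagrams and energies obtained from $d\omega$ and the law of the energies by inserting the weight $\exp\{J\int x(t)dt\}$. It is rotation invariant. Its marginal on noncrossing diagrams is $\psi(\beta)^Jw\,d\omega$.

Root the tree at the vertex adjacent to time $0$, and let $d(t)$ denote depth. Then $(-1)^{d}=\pm\xi$. Before the weight is inserted, the energy vectors form a Markov chain on the tree. The root has law $\mu^{\otimes J}$, and along each edge a uniform set of $p$ coordinates is resampled.

Call an edge *$\eta$-bad* if $x_{\rm child}>\theta x_{\rm parent}+\eta$. For fixed $\eta>0$ and large $J$, the conditional probability of this, given the previously exposed vertices, is at most
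$$\pi_\eta=e^{-c(\eta)J},\qquad c(\eta)>0.$$
For compactly supported $\mu$ this follows from Hoeffding's inequalities for sampling with and without replacement [17]. For $p=J$ the child is independent of its parent, and it is Chernoff's bound.

*Step 2: the total mass.* Given the root, the mean of $x_v$ at depth $d$ is $(1-p/J)^dx(0)$. By Jensen's inequality and (6.1), the mass of $\mathbf Q$ is at least the mean of
$$\big\langle0\big|\exp\big\{\beta\big(Jx(0)(1-p/J)^{\mathsf D}+\lambda\mathsf X_0\big)\big\}\big|0\big\rangle .$$
The vector $|0\rangle$ is cyclic for $M_{x_*}$. Its spectral measure therefore charges every neighbourhood of $\Lambda(x_*)$, uniformly under sufficiently small perturbations in norm. Cramér's lower bound for the event that $x(0)$ is near $x_*$ gives
$$\psi(\beta)^J\mathcal Z\ge e^{J\Phi(x_*)-o(J)}.\tag{6.2}$$
Call an event *negligible* if its $\mathbf Q$-mass is at most $e^{J(\Phi(x_*)-c)}$ for some $c>0$ and all large $J$.

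*Step 3: moving the root.* Let $\mathcal A$ be the event $x(0)=\max_tx(t)$. It suffices to show that, for fixed $\tau$ and $\delta>0$,
$$\mathcal A\cap\Big\{\Big|\int_0^\tau\big((-1)^{d(t)}-r\big)dt\Big|>\delta\Big\}\quad\text{is negligible}.\tag{6.3}$$
Indeed, let $\mathcal B$ be the event that, for each choice of sign, some arc $\Gamma$ has $|\int_\Gamma(\pm\xi-r)|>4\delta$. This event is rotation invariant. An integral over an arc is a signed sum of at most three integrals starting at $0$. Hence $\mathcal B\cap\mathcal A$ is covered by finitely many events (6.3), with $\tau$ in a fixed grid.

When the endpoints are $J^{-5}$ apart, $x(t)$ is maximal on a set of length at least $J^{-5}$. By rotation invariance, this part of $\mathcal B$ has mass at most $\beta J^5\mathbf Q(\mathcal B\cap\mathcal A)$. Together with (6.2) and Step 1, this gives $\mathbf P(\mathcal B)\to0$, and hence (5.2).

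*Step 4: an upper bound on $\mathcal A$.* Condition on the root and put $x=\max(x(0),0)$. Let $B$ be the set of $\eta$-bad edges. Removing them cuts the tree into pieces. Suppose that the top vertex of a piece has value at most $y\ge0$. At depth $d'$ within that piece,
$$x_v\le y\,\theta^{d'}+\eta/\alpha.\tag{6.4}$$
On $\mathcal A$ we may take $y=x$ in every piece.

A specified set $B$ is bad with probability at most $\pi_\eta^{|B|}$. Given the chords of $B$, the other chords form noncrossing diagrams in the regions cut out by $B$. Concatenate the time intervals belonging to each region. By (6.1) and (6.4), a region of total length $S$ contributes at most $\exp\{JS(\Lambda(y)+2\eta/\alpha)\}$ for large $J$.

The integral of $\pi_\eta^{|B|}$ over $B$ is at most $e^{\beta^2\lambda^2\pi_\eta/2}\le2$. The conditional mass of $\mathcal A$ is therefore at most
$$2\exp\{J\beta(\Lambda(x)+2\eta/\alpha)\}.\tag{6.5}$$

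This has two consequences. First, the probability that $x\ge y$ is at most $e^{-JI(y)}$ for $y\ge0$. The function $\Lambda$ is 1-Lipschitz, $I$ is superlinear, and $\Phi$ is upper semicontinuous with a unique maximizer. Summing (6.5) over short intervals of $x$, with $\eta$ small, shows that $\mathcal A\cap\{|x-x_*|>\delta'\}$ is negligible for every $\delta'>0$.

Second, fix $\eta_0>0$ and take $\eta<\eta_0$. If some edge is $\eta_0$-bad, we may replace $\pi_\eta^{|B|}$ by $|B|\pi_{\eta_0}\pi_\eta^{|B|-1}$. This multiplies the bound (6.5) by $C\lambda^2\pi_{\eta_0}$. Taking $\eta$ small compared with $c(\eta_0)$ shows that this part of $\mathcal A$ is negligible too.

*Step 5: the parity.* We may now assume $|x-x_*|\le\delta'$. Repeat Step 4 with the additional factor
$$\exp\Big\{J\zeta\int_0^\tau\big((-1)^{d(t)}-r\big)dt\Big\},$$
where $\zeta$ is small and of either sign. We claim that every piece contributes, per unit length, an exponent at most
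$$J\big(\Lambda(x_*)+C(\zeta^2+\delta'+\eta)\big).\tag{6.6}$$

If $x_*=0$, then $(-1)^d=\pm(-1)^{d'}$ in each piece. Since $\mathsf X_0$ anticommutes with $(-1)^{\mathsf D}$,
$$\|\gamma\mathsf X_0\pm\zeta(-1)^{\mathsf D}\|=\sqrt{4\gamma^2+\zeta^2}.$$
This gives (6.6), because $\Lambda(0)=2\gamma$.

If $x_*>0$, then $d=d'$ in the root piece. By the definition of $r$, the top eigenvalue of $M_{x_*}+\zeta((-1)^{\mathsf D}-r)$ is $\Lambda(x_*)+O(\zeta^2)$. This gives (6.6) for that piece.

For the other pieces take $\eta_0=\alpha x_*/4$ and $\delta'\le\eta_0$, and discard the diagrams with an $\eta_0$-bad edge. Every vertex other than the root then has value at most
$$\theta(x_*+\delta')+\eta_0\le y:=(1-\alpha/2)x_*.$$
The exponent of such a piece is at most $J(\Lambda(y)+2|\zeta|+2\eta/\alpha)$. This satisfies (6.6) for small $\zeta$, since $\Lambda(y)<\Lambda(x_*)$.

By Chebyshev's inequality, the remaining part of the event (6.3) has mass at most
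$$4\exp\Big\{J\Big(\beta\Lambda(x_*)-I\big((x_*-\delta')_+\big)-|\zeta|\delta+C(\zeta^2+\delta'+\eta)\Big)\Big\}.$$
Choose $|\zeta|$ small, and then $\delta'$ and $\eta$ smaller still. Since $I$ is lower semicontinuous, the event is negligible. This proves (6.3). ∎

## Appendix

**(i) Proof of (4.7).** The change of variables below is suggested by the classical correspondence between trees and queues [18], with chords as customers and parts as servers.

Fix the labels and distinct starting points $s_\nu$. For $j\in A_\nu$, let $F_{\nu j}$ be $\Gamma_\nu$ with all smaller arcs removed whose labels contain $j$. These sets are the non-outer faces. Put
$$y_\nu=p^{-1}\sum_{j\in A_\nu}|F_{\nu j}|>0,\qquad\text{so that}\qquad\int U=p\sum_\nu y_\nu .$$
Consider the map $(l_\nu)\mapsto(y_\nu)$ on admissible diagrams with distinct endpoints. Locally, $y_\nu$ equals $l_\nu$ minus a linear combination of the lengths of arcs inside $\Gamma_\nu$. The Jacobian matrix is thus triangular with unit diagonal.

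The map is also injective. Let $l\ne l'$ be two admissible choices. Among the chords with $l_\nu\ne l_\nu'$, take one minimizing $\min(l_\nu,l'_\nu)$, and suppose that $l_\nu<l'_\nu$. Consider any other chord which starts in $\Gamma_\nu$ and whose label meets $A_\nu$. In the first diagram it is nested in $\Gamma_\nu$. By minimality, it has the same length in the second diagram. Hence $F'_{\nu j}\cap\Gamma_\nu=F_{\nu j}$ for all $j\in A_\nu$. But $F'_{\nu j}$ also contains an interval adjacent to the right end of $\Gamma'_\nu$. Therefore $y'_\nu>y_\nu$.

It follows that the integral over the lengths is at most $\prod_\nu\int_0^\infty e^{-apy_\nu}dy_\nu=(ap)^{-k}$. The starting points contribute $\beta^k$, which gives (4.7).

**(ii) The variational problem (3.3).** Write $\Lambda(x)=\gamma\Lambda_1(x/\gamma)$, where $\Lambda_1(y)=\sup\mathrm{spec}\,(y\theta^{\mathsf D}+\mathsf X_0)$. The function $\Lambda_1$ is convex and nondecreasing. Since $\theta^{\mathsf D}$ is compact, $2\le\Lambda_1(y)\le2+y$.

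Wherever $\Lambda_1>2$, it is a simple isolated eigenvalue whose eigenvector $\phi$ has positive entries. This $\phi$ is not an eigenvector of $\theta^{\mathsf D}$. First and second order perturbation theory therefore give $\Lambda_1'>0$ and $\Lambda_1''>0$ there.

For any real vector $f$, put $f_{-1}=0$ and
$$\mathcal E=\langle f|2-\mathsf X_0|f\rangle=\sum_{k\ge0}(f_k-f_{k-1})^2.$$
Then $f_k^2\le(k+1)\mathcal E$, so $\langle f|\theta^{\mathsf D}|f\rangle\le\mathcal E/\alpha^2$. Thus
$$\Lambda_1(y)=2\quad\text{for }y\le\alpha^2.\tag{A.1}$$

Now let
$$\Psi(\gamma)=\max_{x\ge0}\big\{\beta(\Lambda(x)-2\gamma)-I(x)\big\}\ge0 .$$
This function is continuous, convex and nonincreasing, and $\Psi(0)=L(\beta)>0$. All maximizers lie in a fixed bounded interval, because $\Lambda(x)-2\gamma\le x$ and $I$ is superlinear. By (A.1), $\Psi$ vanishes for large $\gamma$. Define $\gamma_c=\alpha g_c$ to be its first zero.

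A maximizer $x>0$ has $I(x)>0$, and hence $\Lambda(x)>2\gamma$. At such a point, with $y=x/\gamma$,
$$\partial_\gamma\Lambda=\Lambda_1(y)-y\Lambda_1'(y)=\langle\phi|\mathsf X_0|\phi\rangle<2,$$
and this quantity is strictly decreasing in $y$.

If $\gamma>\gamma_c$, a positive maximizer would make $\Psi$ positive slightly to the left of $\gamma$. So $0$ is the only maximizer. If $\gamma<\gamma_c$, all maximizers are positive. Two distinct ones would give two distinct supporting slopes of the convex function $\Psi$, which happens for at most countably many $\gamma$.

It remains to show that the top parity is positive and does not vanish as $\gamma\uparrow\gamma_c$. Represent $|k\rangle$ by $\sin((k+1)a)/\sin a$ in $L^2\big((0,\pi),\frac2\pi\sin^2a\,da\big)$. Then $\mathsf X_0$ is multiplication by $2\cos a$, and $(-1)^{\mathsf D}$ is the reflection $a\mapsto\pi-a$. Summing geometric series shows that $\theta^{\mathsf D}$ has the strictly positive kernel
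$$\frac{1-\theta^2}{|1-\theta e^{i(a+a')}|^2\,|1-\theta e^{i(a-a')}|^2},$$
the free case of the $q$-Mehler kernel of [19]. Replacing $\phi(a)$ by $|\phi(a)|$ cannot decrease the quadratic form, so we may take $\phi(a)\ge0$. The equation $(\Lambda_1-2\cos a)\phi=y\,\theta^{\mathsf D}\phi$ then shows that $\phi(a)>0$. Consequently
$$r=\frac2\pi\int_0^\pi\phi(a)\,\phi(\pi-a)\sin^2a\,da>0.$$

Finally, for $\gamma_c/2\le\gamma<\gamma_c$, (A.1) gives $x_*\ge\alpha^2\gamma_c/2$. Hence
$$\beta(\Lambda(x_*)-2\gamma)\ge I(x_*)\ge I(\alpha^2\gamma_c/2)>0.$$
Thus $y=x_*/\gamma$ stays in a compact subset of $\{\Lambda_1>2\}$. On this set $r$ is continuous and positive, so it is bounded away from zero.

## References

[1] A. S. Trushechkin, M. Merkli, J. D. Cresser, J. Anders, Open quantum system dynamics and the mean force Gibbs state, AVS Quantum Sci. 4 (2022) 012301.

[2] J. L. Lebowitz, L. Pastur, On the equilibrium state of a small system with random matrix coupling to its environment, arXiv:1502.05004.

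[3] J. L. Lebowitz, L. Pastur, A matrix model of relaxation, arXiv:math-ph/0307004.

[4] J. D. Cresser, J. Anders, Weak and ultrastrong coupling limits of the quantum mean force Gibbs state, arXiv:2104.12606.

[5] P. Kumar, S. Ghosh, Ultrastrong coupling limit to quantum mean force Gibbs state for anharmonic environment, J. Chem. Phys. (2024).

[6] G. McCaul, Mean-force Hamiltonians from influence functionals, arXiv:2602.13146.

[7] Equilibrium from the inside out: the exact Hamiltonian of mean force and the relativistic structure of quantum thermodynamics, arXiv:2612.46958.

[8] A. J. Leggett et al., Dynamics of the dissipative two-state system, Rev. Mod. Phys. 59 (1987) 1.

[9] P. Śniady, Gaussian random matrix models for $q$-deformed Gaussian variables, Commun. Math. Phys. 216 (2001) 515.

[10] S. C. Morampudi, C. R. Laumann, Many-body systems with random spatially local interactions, arXiv:1808.08674.

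[11] L. Erdős, D. Schröder, Phase transition in the density of states of quantum spin glasses, Math. Phys. Anal. Geom. 17 (2014) 441.

[12] M. Berkooz, P. Narayan, J. Simón, Chord diagrams, exact correlators in spin glasses and black hole bulk reconstruction, JHEP 08 (2018) 192.

[13] S. Péché, The largest eigenvalue of small rank perturbations of Hermitian random matrices, Probab. Theory Relat. Fields 134 (2006) 127.

[14] Y. Y. Goldschmidt, Solvable model of the quantum spin glass in a transverse field, Phys. Rev. B 41 (1990) 4858.

[15] M. Berkooz, N. Brukner, Y. Jia, O. Mamroud, From chaos to integrability in double scaled SYK via a chord path integral, arXiv:2403.01950.

[16] H.-O. Georgii, T. Küneth, Stochastic comparison of point random fields, J. Appl. Probab. 34 (1997) 868.

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13.

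[18] D. G. Kendall, Some problems in the theory of queues, J. Roy. Statist. Soc. B 13 (1951) 151.

[19] M. Bożejko, B. Kümmerer, R. Speicher, $q$-Gaussian processes: non-commutative and classical aspects, Commun. Math. Phys. 185 (1997) 129.
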